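\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tth}{\tilde\theta}
\newcommand{\WPLS}{\mathtt{WPLS}}
\newcommand{\pdec}{\phi_{\mathrm{dec}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Expectation Propagation without Log-Concavity in a Dimension-Free Number of Variance Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for the expectation propagation problem of Seeger and Nickisch, in which site precisions are nonnegative, and bound the number of Gaussian variance computations it needs. For arbitrary bounded potentials, it meets the stationarity conditions to accuracy $\eps$ at all but a fraction $\alpha$ of the $q$ sites after $\tilde O((1+\Delta/q)\,\alpha^{-1}\eps^{-3})$ such computations, where $\Delta$ is an initial energy gap. The bound requires no log-concavity, smoothness or conditioning, and it survives errors in the variances. We also turn their strong duality theorem into an explicit rate, and show that their optimistic steps can increase the energy.
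\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of expectation propagation (EP) \cite{Minka,OW} in a large linear model is governed by how often the marginal variances of a Gaussian must be computed. A convergence guarantee is therefore most useful when it counts these computations. It should also cover heavy-tailed and multimodal potentials, for which the usual EP iterations are least reliable.

Seeger and Nickisch \cite{SN} proved a strong duality theorem which separates variances from means in the EP energy. From it they derived an algorithm that converges to a stationary point if the energy is bounded below. Their result has no rate, and they left three questions open. Can the inner maximization of the energy be decoupled? Can EP be modified to tolerate variance errors? Do the cheap ``optimistic'' steps of their algorithm always descend?

We answer all three. First, we decouple the inner maximization and close its duality gap at an explicit $1/K$ rate with $K$ variance computations (Theorem~\ref{th:gap}). Second, as our main result, we bound the number of variance computations for the whole nonconvex problem, even when they are inexact (Theorem~\ref{th:main}). The model enters this bound only through the initial energy gap per site. Third, optimistic steps can ascend, already for Laplace potentials (Theorem~\ref{th:ascent}).

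The model is that of \cite{SN}. Latent variables $u\in\R^n$ have the posterior
\[
  P(u|y)=Z^{-1}N(y|Xu,\sigma^2I)\prod\nolimits_{i=1}^q t_i(s_i),\qquad s=Bu .
\]
Throughout, $Z>0$, no row of $B$ is zero, and $X^TX+B^TB$ is positive definite. The potentials are measurable and bounded, and we scale them so that $0\le t_i\le1$. Examples are Laplace and Student's $t$ potentials, finite Gaussian mixtures, classification likelihoods and indicator functions. Products, quotients, powers and logarithms of vectors are componentwise, and $\log^+=\max\{\log,0\}$.

Section~\ref{sec:ep} recalls the EP problem and what is known about solving it. Section~\ref{sec:dec} describes the decoupling, and Section~\ref{sec:alg} the algorithm and its guarantees. Section~\ref{sec:ex} gives the example for optimistic steps, and Section~\ref{sec:disc} discusses limitations. The theorems are stated formally and proved in the Appendix.

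\section{Expectation Propagation}\label{sec:ep}

EP replaces $t_i(s_i)$ by $e^{b_is_i-\pi_is_i^2/2}$. The site parameters $\theta=(\pi,b)$, $\pi\succeq0$, define a Gaussian $Q(u|y)$ with precision matrix $A(\pi)$, whose mean minimizes $R(\theta,\cdot)$:
\begin{align*}
  A(\pi)&=\sigma^{-2}X^TX+B^T(\diag\pi)B,\\
  R(\theta,u)&=\sigma^{-2}\|y-Xu\|^2+\pi^T(Bu)^2-2b^TBu .
\end{align*}
Let $L(\pi)=\log|A(\pi)|$. Its gradient $v(\pi)=\diag(BA(\pi)^{-1}B^T)$ holds the variances of $s$ under $Q$. A \emph{variance computation} is one evaluation of $v$.

Fix a fractional parameter $\eta\in(0,1]$; standard EP has $\eta=1$. Let $\tth_i=(\tilde\pi_i,\tilde b_i)=(1/\rho_i,\mu_i/\rho_i)$ be the natural parameters of $N(\mu_i,\rho_i)$, and $Z_i=\int e^{\tilde b_is-\tilde\pi_is^2/2}ds$. The cavity parameters are $\theta_-=\tth-\eta\theta$, and the tilted marginals are
\[
  \hat P_i(s)=\hat Z_i(\theta_{-i})^{-1}\,t_i(s)^\eta e^{b_{-i}s-\pi_{-i}s^2/2}.
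\]
Put $c_i(\theta_i)=\frac2\eta\log(\hat Z_i(\tth_i-\eta\theta_i)/Z_i)\in(-\infty,\infty]$. This function is convex and lower semicontinuous. It is finite and smooth where the cavity is proper, that is, where $\pi_{-i}>0$. Up to an additive constant, the energy of \cite{SN} is
\[
  \phi(\theta,\tth)=L(\pi)+C(\theta),\qquad
  C(\theta)=\min_uR(\theta,u)-\sum\nolimits_ic_i(\theta_i),
\]
where we suppress the dependence of $C$ on $\tth$. The task is to find a stationary point of
\begin{equation}\label{eq:problem}
  \min_{\tth}\phi(\tth),\qquad \phi(\tth)=\sup_{\pi\succeq0,\,b}\phi(\theta,\tth).
\end{equation}
The energy is concave in $\theta$, so the supremum can be restricted to $\pi\succ0$.

At proper cavities, $\partial_{b_i}\phi=2(\Ex_{\hat P_i}[s_i]-\Ex_Q[s_i])$ and $\partial_{\pi_i}\phi=\Ex_Q[s_i^2]-\Ex_{\hat P_i}[s_i^2]$. The derivative in $\tth_i$ vanishes iff $\hat P_i$ has mean $\mu_i$ and variance $\rho_i$. We measure these conditions site by site, in scale-free units. Given a pair $(\theta,\theta_-)$, write $Q(s_i|y)=N(m_i,v_i)$ and $(\tilde\pi_i,\tilde b_i)=\theta_{-i}+\eta\theta_i$. Site $i$ is \emph{$\eps$-consistent} if its cavity is proper, $\hat P_i$ has mean $m_i$, and the variance $z_i$ of $\hat P_i$ satisfies
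\begin{equation}\label{eq:cons}
  |\tilde\pi_iz_i-1|\le\eps,\qquad
  \sqrt{z_i}\,|\tilde b_i-\tilde\pi_im_i|\le\eps,\qquad
  \bigl|\min\{\pi_iz_i,\log(z_i/v_i)\}\bigr|\le\eps .
\end{equation}
For $\eps=0$ these are the first-order conditions of \eqref{eq:problem}. The last one then says that $v_i=z_i$, or else that $\pi_i=0$ and $v_i\le z_i$. The second case is due to the constraint $\pi\succeq0$, which we adopt from \cite{SN}.

Sequential EP \cite{Minka} and parallel EP \cite{Gerven} have no general convergence guarantee. The double loop method of Opper and Winther \cite{OW} maximizes over $\theta$ and then updates $\tth$ by moment matching. Seeger and Nickisch \cite{SN} try cheaper steps first and fall back on this method. Hern\'andez-Lobato and Hern\'andez-Lobato \cite{HL} adapt it to spike-and-slab priors, also under positivity constraints. None of these three results bounds the number of variance computations. Fletcher et al.\ \cite{Fletcher} prove convergence for smooth, strongly convex penalties, either with the precisions held fixed or in the MAP setting. Dehaene and Barthelm\'e \cite{DB} study the large-data limit, and So and Turner \cite{ST} treat Monte Carlo noise in the tilted moments. We know of no published bound on the number of variance computations for \eqref{eq:problem} with general potentials.

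\section{Multiplicative Decoupling}\label{sec:dec}

Following \cite{WN,NS}, the method of \cite{SN} uses the bound $L(\pi)\le\pi^Tz+h(z)$ for $z\succ0$, where $h(z)=\sup_{\pi\succ0}\{L(\pi)-\pi^Tz\}$ is their $-g^*(z)$. The remaining terms give
\begin{equation}\label{eq:Psi}
  \Psi(u,z;\tth):=\sup_{\theta\in\R^{2q}}\Bigl\{R(\theta,u)+\pi^Tz-\sum\nolimits_ic_i(\theta_i)\Bigr\}
  =\Psi(u,z)+\eta^{-1}\sum\nolimits_id_i .
\end{equation}
The second form follows by substituting $\theta=(\tth-\theta_-)/\eta$. In it, $m=Bu$ and
\begin{align*}
  d_i&=z_i/\rho_i-1-\log(z_i/\rho_i)+(m_i-\mu_i)^2/\rho_i,\\
  \Psi(u,z)&=\sigma^{-2}\|y-Xu\|^2+\sum\nolimits_i\Gamma_i(m_i,z_i),\qquad
  \Gamma_i=\tfrac2\eta\bigl(S_i+H(z_i)\bigr),\\
  S_i(m_i,z_i)&=\sup_{\theta_{-i}}\bigl\{b_{-i}m_i-\tfrac12\pi_{-i}(z_i+m_i^2)-\log\hat Z_i(\theta_{-i})\bigr\},
\end{align*}
with $H(z_i)$ the entropy of $N(0,z_i)$. Thus $d_i$ is twice the relative entropy of $N(m_i,z_i)$ from $N(\mu_i,\rho_i)$, and $\Psi(u,z)$ does not depend on $\tth$. By definition,
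\begin{equation}\label{eq:weak}
  C(\theta)+\pi^Tz\le\Psi(u,z;\tth)\qquad\text{for all }u,\ z\succ0,\ \pi\succ0,\ b .
\end{equation}
The decoupled criterion $\pdec(z,\tth)$ of \cite{SN} is obtained by restricting the supremum in \eqref{eq:Psi} to $\pi\succeq0$, adding $h(z)$ and minimizing over $u$. Hence
\begin{equation}\label{eq:sandwich}
  \phi(\tth)\le\pdec(z,\tth)\le\Psi(u,z;\tth)+h(z).
\end{equation}
Their theorem shows that the first inequality is tight at the best $z$.

To maximize over $\theta$, we need a \emph{lower} bound on $L$. One is available because $L$ is convex in $\log\pi$. Its gradient in these variables is the vector of \emph{leverage scores} $l(\pi)=\pi\,v(\pi)$, and its tangents have the separable form $w^T\log\pi+\text{const}$. This leads to the primitive $(\theta,u,z)=\WPLS(w,\tth)$, defined for $w\succ0$ by
\begin{equation}\label{eq:wpls}
  \theta\in\argmax_{\pi\succ0,\,b}\bigl\{w^T\log\pi+C(\theta)\bigr\},\qquad
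  u=\Ex_Q[u|y],\qquad z=w/\pi .
\end{equation}
It is a convex penalized least squares problem which involves no variance computation (Section~\ref{sec:details}).

Iterating on leverage scores is an established idea. It is the multiplicative algorithm of optimal design \cite{STT,Yu}. Cohen, Cousins, Lee and Yang \cite{CCLY} proved a $\log(q/n)/K$ rate for it in the John ellipsoid problem; see \cite{Zhao,CL} for extensions. Raising the weights to a power below one leads to Lewis weights \cite{CP}, for which Padmanabhan \cite{Pad} showed that the iteration contracts a relative entropy. Our inner loop carries these arguments over to the EP term $C$, which is neither linear nor separable and need not be smooth.

\section{Expectation Propagation with Few Variance Computations}\label{sec:alg}

Consider first a fixed $\tth$. Start from $w^{(1)}=\min\{1,n/q\}\one$ and iterate
\begin{equation}\label{eq:plain}
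  (\theta^{(k)},u^{(k)},z^{(k)})=\WPLS(w^{(k)},\tth),\qquad w^{(k+1)}=l(\pi^{(k)}).
\end{equation}
Each step uses one variance computation and no line search. By Theorem~\ref{th:gap}, the energy never decreases, and after $K$ steps the duality gap is at most $n(1+\log^+(q/n))/K$, whatever the potentials, $X$ and $B$ may be.

A small gap does not by itself give small residuals in \eqref{eq:cons}, since we have no bound on the curvature of the $c_i$. We therefore regularize the inner problem. This is customary in nonconvex--concave optimization \cite{Nouiehed}, but there one assumes Lipschitz gradients and a bounded inner domain. We have neither, and use a regularization adapted to $L$. For $0\le\delta<1$, $0<\beta\le1-\delta$ and $\omega\ge0$, let
\begin{equation}\label{eq:reg}
\begin{gathered}
  \pi^\circ=\pi\,(\pi\rho)^{-\delta},\qquad
  L_\rho(\pi)=\frac{\beta}{1-\delta}L(\pi^\circ)+\omega\one^T\log(\pi\rho),\\
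  T(\pi)=\nabla_{\log\pi}L_\rho(\pi)=\beta\,l(\pi^\circ)+\omega\one .
\end{gathered}
\end{equation}
The exponent $\delta$ makes the inner iteration contract. The floor $\omega$ turns this into control of sites with small leverage. The factor $\beta$ keeps cavities proper, even for $\eta=1$. For a target accuracy $\eps\in(0,1]$ we take
\begin{equation}\label{eq:par}
  \tau=\eps/10,\qquad \delta=\frac{\tau}{4\log(1/\tau)},\qquad \beta=1-2\tau,\qquad \omega=\tau^2 .
\end{equation}

Since $L_\rho$ depends on $\rho$, the descent argument of \cite{OW} no longer applies. Moment matching at site $i$ gains $d_i/\eta$, but it can cost $\delta|\log(z_i/\rho_i)|$, which may be larger when $d_i$ is small. Algorithm~\ref{alg:main} therefore moves only the sites with $d_i>\tau^2$.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Input: $\eps$, loop lengths $J$ and $K$, starting values $u^0$ and $\rho^0\succ0$.
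\STATE $(\mu,\rho)\leftarrow(Bu^0,\rho^0)$, \ $w\leftarrow\beta\one$.
\FOR{$j=1,\dots,J$}
  \STATE $(\theta,u,z)\leftarrow\WPLS(w,\tth)$.
  \FOR{$k=1,\dots,K$}
    \STATE Compute $\hat v=v(\pi^\circ)$, or an estimate $\hat v\succ0$ of it.
    \STATE $w\leftarrow\beta\min\{\one,\pi^\circ\hat v\}+\omega\one$, then $(\theta,u,z)\leftarrow\WPLS(w,\tth)$.
  \ENDFOR
  \STATE $m\leftarrow Bu$, \ $\theta^\circ\leftarrow(\pi^\circ,\,b+(\pi^\circ-\pi)m)$, \ $\theta_-\leftarrow\tth-\eta\theta$.
  \STATE Record the pair $(\theta^\circ,\theta_-)$.
  \STATE For all $i$ with $d_i>\tau^2$: \ $(\mu_i,\rho_i)\leftarrow(m_i,z_i)$.
\ENDFOR
\end{algorithmic}
\caption{\label{alg:main} Multiplicative double loop EP, with parameters \eqref{eq:par}.}
\end{algorithm}

The running time depends on the model through
\begin{equation}\label{eq:Delta}
  \Delta=\Psi(u^0,\rho^0)+\max\{0,L(1/\rho^0)-\Lambda\},\qquad
  \Lambda=\inf_{u,\,z\succ0}\{\Psi(u,z)+L(1/z)\}.
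\end{equation}
The hypothesis of \cite{SN}, that $\phi(\tth)$ is bounded below, implies $\Lambda>-\infty$ (Lemma~\ref{le:Delta}). Then $\Delta<\infty$ if we start, for example, from any output $(u,z)$ of $\WPLS$.

Let $\alpha\in(0,1]$. Theorem~\ref{th:main} states that after
\begin{equation}\label{eq:count}
  JK=O\!\left(\Bigl(1+\frac{\Delta}{q}\Bigr)\frac{1}{\alpha\eps^3}\log^2\frac{2}{\alpha\eps}\right)
\end{equation}
variance computations, the fraction of sites which are not $\eps$-consistent, averaged over the recorded pairs, is at most $\alpha$. The implied constant is absolute. With exact variances, one more computation per round lets us check \eqref{eq:cons} and return the best pair. Taking $\alpha=1/(2q)$ then makes \emph{every} site $\eps$-consistent, at the cost of $\tilde O((\Delta+q)\eps^{-3})$ variance computations.

The count \eqref{eq:count} is dimension-free when $\Delta=O(q)$, and this is often easy to verify. Let $\eta=1$, and let each $t_i$ be a Laplace potential or a Student's $t$ potential with at least one degree of freedom. For $\rho_i^0=(\int t_i)^2$, Lemma~\ref{le:Delta} gives
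\begin{equation}\label{eq:map}
  \Delta\le\sigma^{-2}\|y-Xu^0\|^2-2\sum\nolimits_i\log t_i\bigl((Bu^0)_i\bigr)+20q .
\end{equation}
So only the MAP criterion per site at the starting point matters. No condition number of $X$ or $B$ appears.

\subsection{Computational Details}\label{sec:details}

By the proof of Lemma~\ref{le:wpls}, the pair $(u,\theta)$ in \eqref{eq:wpls} is a saddle point of $w^T\log\pi+R(\theta,u)-\sum_ic_i(\theta_i)$. Hence $u$ solves the convex problem
\[
  \min_u\ \sigma^{-2}\|y-Xu\|^2+\sum\nolimits_i\,\sup_{\pi_i>0,\,b_i}\bigl\{w_i\log\pi_i+\pi_is_i^2-2b_is_i-c_i(\theta_i)\bigr\},\quad s=Bu .
\]
This is the $\mathtt{PLS}$ problem of \cite{SN} with $w_i\log\pi_i$ in place of $z_i\pi_i$. Evaluating the criterion takes products with $X$ and $B$ and $q$ independent bivariate concave maximizations. Algorithm~\ref{alg:main} solves $J(K+1)$ such problems. As in \cite{SN}, the analysis takes their solutions to be exact.

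\subsubsection*{Gaussian Variances}

The variances need not be exact. We only require that, conditionally on the past, each estimate satisfies
\begin{equation}\label{eq:noise}
  \Ex\,\bigl\|\log\bigl(\hat v/v(\pi^\circ)\bigr)\bigr\|^2\le q\nu^2 .
\end{equation}
The errors may be biased, adversarial, or large at a few sites. The guarantee \eqref{eq:count} holds in expectation once $\nu$ is below a threshold which depends only on $\eps$ and $\alpha$.

One estimator of this kind is that of Papandreou and Yuille \cite{PY}. It averages $(Bx)^2$ over $M$ independent draws $x\sim N(0,A(\pi^\circ)^{-1})$, each obtained from one linear system. Each ratio $\hat v_i/v_i$ is distributed as $Y=\chi^2_M/M$. Since $\log^2Y\le Y+1/Y-2$, condition \eqref{eq:noise} holds with $\nu^2=2/(M-2)$ for $M>2$. Thus $M=\tilde O(\alpha^{-1}\eps^{-7})$ linear systems can replace each variance computation, independently of $n$ and $q$.

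\section{Optimistic Steps Can Ascend}\label{sec:ex}

An optimistic step of \cite{SN} sets $z\leftarrow v(\pi)$ and $\rho\leftarrow z$. It then alternates, until convergence, between solving for the $(u,\theta)$ which define $\pdec(z,\tth)$ and setting $\mu\leftarrow Bu$. These steps always descended in the experiments of \cite{SN}, where it is asked whether they must.

They need not. Take $n=1$, $X=1$, $B=\one$, $\eta=1$ and the Laplace potentials
\begin{equation}\label{eq:example}
  t_i(s)=e^{-\lambda|s|/q},\qquad \lambda=\frac1{4N(0|4,1)} .
\end{equation}
For large $q$ and suitable $\sigma^2$ and $y$, there is an EP fixed point with $Q=N(4,1)$. The kink of the potentials lies in the tail of $Q$, so the site precisions react strongly to a change in variance, and the step overshoots. By Theorem~\ref{th:ascent}, an optimistic step near this fixed point more than triples the excess energy. The fallback in the algorithm of \cite{SN} therefore cannot be dropped without losing descent.

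\section{Discussion}\label{sec:disc}

The convergence guarantee of \cite{SN} can be made quantitative for all bounded potentials, and it can be made robust to variance errors. A method with both properties needs only variances and a slightly altered form of their least squares problem.

The result has limits. It concerns problem \eqref{eq:problem}, so it does not address EP fixed points with negative site precisions. It bounds residuals, and says nothing about global optimality or the distance to an exact stationary point. If $q\gg n$, the average leverage is at most $n/q$, and $\eps$ should be chosen below this level for \eqref{eq:cons} to be informative. Our constants and exponents are conservative, especially for sampled variances, and we report no experiments. Gross underestimation of most variances, as observed for the Lanczos method in \cite{SN}, is not covered by \eqref{eq:noise} with small $\nu$. We do not know whether the rate $\eps^{-3}$ is optimal, or whether a dimension-free bound is possible with signed precisions.

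\subsection*{Appendix}

For positive vectors, let $D(a\|a')=\sum_i\bigl(a_i\log(a_i/a_i')-a_i+a_i'\bigr)\ge0$. We first check that $\WPLS$ is well defined. We then prove one inequality on which both convergence theorems rest.

\begin{lemm}\label{le:wpls}
For $w\succ0$, the maximum in \eqref{eq:wpls} is attained, and
\begin{equation}\label{eq:tight}
  \Psi(u,z;\tth)=C(\theta)+\pi^Tz .
\end{equation}
If $\pi_{-i}>0$, then $\hat P_i$ has mean $m_i=(Bu)_i$ and variance $z_i$. For $\omega>0$, the maximum of $L_\rho(\pi)+C(\theta)$ over $\pi\succ0$ and $b$ is also attained.
\end{lemm}
\begin{proof}
Since $Z>0$ and $B$ has no zero row, there is a $u'$ such that each $m_i'=(Bu')_i$ lies in the interior of the convex hull of the support of $t_i(s)\,ds$. Mix the normalized restrictions of $t_i^\eta$ to two bounded intervals on either side of $m_i'$. For some $r>0$, this gives densities $p_i^\pm$ with bounded support, means $m_i'\pm r$, and $\int p_i^\pm\log(p_i^\pm/t_i^\eta)<\infty$. For $p=p_i^\pm$, Jensen's inequality gives $c_i(\theta_i)\ge\pi_i\Ex_p[s^2]-2b_i\Ex_p[s]-\text{const}$. Therefore
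\[
  \pi_i(m_i')^2-2b_im_i'-c_i(\theta_i)\le\text{const}-\pi_i\Ex_p[(s-m_i')^2]\pm2r(b_i-\pi_im_i').
\]
Choosing the better sign at each site, we obtain
\[
  C(\theta)\le\text{const}-\sum\nolimits_i\bigl(r^2\pi_i+2r|b_i-\pi_im_i'|\bigr).
\]
The derivatives of $w^T\log\pi$ with respect to $\log\pi_i$ lie in a compact subinterval of $(0,\infty)$. So do those of $L_\rho$ if $\omega>0$, because $0<l_i\le1$. Also, $C$ is upper semicontinuous, and finite for small $\pi$. Both objectives thus have a nonempty compact superlevel set in $\{\pi\succ0\}$, and attain their maxima.

At a maximizer in \eqref{eq:wpls}, the gradient of the smooth function $w^T\log\pi+\min_uR(\theta,u)$ is a subgradient of the convex function $\sum_ic_i$. This gradient is $(z+m^2,-2m)$. Hence $\theta$ attains the supremum in \eqref{eq:Psi}, which is \eqref{eq:tight}. If $\pi_{-i}>0$, then $c_i$ is differentiable with gradient $(\Ex_{\hat P_i}[s^2],-2\Ex_{\hat P_i}[s])$, which identifies the moments.
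\end{proof}

\begin{lemm}\label{le:key}
Take any parameters allowed in \eqref{eq:reg}. Let $(\theta,u,z)=\WPLS(w,\tth)$ and $T=T(\pi)$. For every $\pi'\succ0$, with $T'=T(\pi')$,
\begin{equation}\label{eq:key}
  \Psi(u,z;\tth)+L_\rho(\pi')-z^T\pi'\le L_\rho(\pi)+C(\theta)+D(T'\|w)-\frac{D(T'\|T)}{1-\delta}.
\end{equation}
\end{lemm}
\begin{proof}
By the Cauchy--Binet formula, $|A(\pi)|$ is a polynomial in $\pi$ with nonnegative coefficients. So $L$ is convex in $\log\pi$, as well as concave in $\pi$. For positive vectors $p,p',x$, these two facts give
\[
  L(p')+l(p')^T\log(x/p')\le L(x)\le L(p)+v(p)^T(x-p).
\]
The choice $x=l(p')/v(p)$ yields
\begin{equation}\label{eq:lev}
  L(p)\ge L(p')+l(p')^T\log(p/p')+D\bigl(l(p')\|l(p)\bigr);
\end{equation}
compare \cite{Pad} for the case $X=0$. Apply this with $p=\pi^\circ$ and $p'=(\pi')^\circ$, so that $\log(p/p')=(1-\delta)\log(\pi/\pi')$, and multiply by $\beta/(1-\delta)$. Since $D$ is jointly convex and positively homogeneous, it is subadditive, and $D(T'\|T)\le\beta D(l(p')\|l(p))$. We obtain
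\[
  L_\rho(\pi)\ge L_\rho(\pi')+(T')^T\log(\pi/\pi')+D(T'\|T)/(1-\delta).
\]
As $w=\pi z$,
\[
  (T')^T\log(\pi/\pi')=D(T'\|\pi'z)-D(T'\|w)+z^T(\pi-\pi').
\]
Drop the nonnegative term $D(T'\|\pi'z)$ and use \eqref{eq:tight}.
\end{proof}

The first theorem contains the absence of a duality gap, proved in \cite{SN}, as its limit $K\to\infty$.

\begin{theo}\label{th:gap}
Run \eqref{eq:plain} for $k=1,\dots,K$, and let
\[
  \bar u=\frac1K\sum_ku^{(k)},\qquad
  \bar z=\frac1K\sum_k\bigl(z^{(k)}+(Bu^{(k)}-B\bar u)^2\bigr).
\]
Then $\phi(\theta^{(k)},\tth)$ is nondecreasing in $k$, and
\[
  \phi(\theta^{(K)},\tth)\le\phi(\tth)\le\pdec(\bar z,\tth)
  \le\phi(\theta^{(K)},\tth)+\frac{n\,(1+\log^+(q/n))}{K}.
\]
\end{theo}
\begin{proof}
By \eqref{eq:lev} and the optimality of $\theta^{(k+1)}$,
\[
  L(\pi^{(k+1)})-L(\pi^{(k)})\ge(w^{(k+1)})^T\log(\pi^{(k+1)}/\pi^{(k)})\ge C(\theta^{(k)})-C(\theta^{(k+1)}),
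\]
which is the monotonicity.

The vector $\bar z+(B\bar u)^2$ is the average of the $z^{(k)}+(Bu^{(k)})^2$. By \eqref{eq:Psi}, $\Psi(\bar u,\bar z;\tth)$ is therefore at most the average of the $\Psi(u^{(k)},z^{(k)};\tth)$. Also, $\bar z$ dominates the average of the $z^{(k)}$. Fix $\pi'\succ0$ and average \eqref{eq:key} over $k$, with $(\delta,\beta,\omega)=(0,1,0)$. The divergences telescope, leaving
\[
  \Psi(\bar u,\bar z;\tth)+L(\pi')-\bar z^T\pi'\le\phi(\theta^{(K)},\tth)+D\bigl(l(\pi')\|w^{(1)}\bigr)/K .
\]
Leverage scores lie in $(0,1]$ and sum to at most $n$, because $B^T(\diag\pi')B\preceq A(\pi')$. Hence $D(l(\pi')\|w^{(1)})\le n\log^+(q/n)+n$. Take the supremum over $\pi'$ and use \eqref{eq:sandwich}.
\end{proof}

Next we collect the facts needed about $\Lambda$ and $\Delta$. Put $\gamma_i=(\int t_i^\eta)^{-2}$, which is zero if the integral diverges.

\begin{lemm}\label{le:Delta}
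We have $\Psi(u,z)\ge0$ and $\Lambda\ge\max\{\inf_{\tth}\phi(\tth),\,\log|A(\gamma)|\}$. If $\gamma\succ0$ and $\rho^0=1/\gamma$, then
\[
  \Delta\le\sigma^{-2}\|y-Xu^0\|^2-2\sum\nolimits_i\Ex_{N((Bu^0)_i,\rho_i^0)}[\log t_i].
\]
In particular, \eqref{eq:map} holds for the potentials stated there.
\end{lemm}
\begin{proof}
In the supremum defining $S_i$, inserting the natural parameters of $N(m_i,z_i)$ and using $t_i\le1$ gives $\Gamma_i\ge0$. Inserting $\theta_{-i}=0$ and using $H(z_i)\ge\frac12\log z_i$ gives $\Gamma_i\ge\eta^{-1}\log(\gamma_iz_i)$. Thus $\Psi(u,z)\ge\one^T\log^+(\gamma z)\ge0$.

As $0<l_i\le1$, we have $L(\pi)\le L(1/z)+\one^T\log^+(\pi z)$ for $\pi\succ0$, and by continuity for $\pi\succeq0$. At $\pi=\gamma$ this shows $\Lambda\ge\log|A(\gamma)|$. It also shows $h(z)\le L(1/z)$. Then \eqref{eq:sandwich} with $(\mu,\rho)=(Bu,z)$ gives $\Lambda\ge\inf_{\tth}\phi(\tth)$.

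If $\rho^0=1/\gamma$, it follows that $\Delta=\Psi(u^0,\rho^0)$. Jensen's inequality applied to $\log\hat Z_i$ gives $\Gamma_i(m_i,z_i)\le-2\Ex_{N(m_i,z_i)}[\log t_i]$, hence the bound on $\Delta$.

Finally, let $\eta=1$. For $t_i=e^{-\lambda|s|}$ we have $\rho_i^0=4/\lambda^2$, so $-2\Ex[\log t_i]$ exceeds the value of $-2\log t_i$ at the mean by at most $4$. For $t_i=(1+\lambda^2s^2/r)^{-r}$ with $r\ge1$, we have $t_i\le(1+\lambda^2s^2)^{-1}$, so $\rho_i^0\le10/\lambda^2$. Since $(-\log t_i)''\le2\lambda^2$, the excess is at most $20$.
\end{proof}

We come to the main theorem.

\begin{theo}\label{th:main}
Let $\eps\in(0,1]$, and let $\Delta$ in \eqref{eq:Delta} be finite. Run Algorithm~\ref{alg:main} with variance estimates satisfying \eqref{eq:noise}. Let $N_j$ be the number of sites which are not $\eps$-consistent for the $j$-th recorded pair. Then
\[
  \frac1J\sum_{j=1}^J\frac{\Ex N_j}{q}\le
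  \frac{2(2+\Delta/q)}{\tau^2J}+\frac{16\,e^{-\delta K/2}}{\tau^4\delta^2}+\frac{48\,\nu^2}{\tau^4\delta^3}.
\]
For $\alpha\in(0,1]$, the right side is at most $\alpha$ if
\[
  J=\Bigl\lceil\frac{6(2+\Delta/q)}{\alpha\tau^2}\Bigr\rceil,\qquad
  K=\Bigl\lceil\frac2\delta\log\frac{48}{\alpha\tau^4\delta^2}\Bigr\rceil,\qquad
  \nu^2\le\frac{\alpha\tau^4\delta^3}{144},
\]
and then the number $JK$ of variance computations satisfies \eqref{eq:count}.
\end{theo}
\begin{proof}
Since $\tau\le1/10$, we have $\omega\le\delta\le\tau/4$ and $\beta_1:=\beta/(1-\delta)\le1$. All values of $w$ in the algorithm, and all values of $T(\cdot)$, have entries in $[\omega,\beta+\omega]\subset[\omega,1-1.9\tau]$. Define
\[
  \Phi(\tth)=\max_{\pi\succ0,\,b}\{L_\rho(\pi)+C(\theta)\},\qquad
  h_\rho(z)=\sup_{\pi\succ0}\{L_\rho(\pi)-\pi^Tz\}.
\]
We use $\Phi$ as a Lyapunov function. By \eqref{eq:weak}, for all $u$ and $z\succ0$,
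\begin{equation}\label{eq:weak2}
  \Phi(\tth)\le\Psi(u,z;\tth)+h_\rho(z).
\end{equation}

\emph{Step 1: elementary inequalities.}
Let $a,a',a''\in[\omega,1]^q$. The function $D$ is the Bregman divergence of $x\log x$, and also that of $e^x$ in logarithmic coordinates. Bounding second derivatives gives
\begin{equation}\label{eq:D}
  D(a\|a')\ge\tfrac12\|a-a'\|^2,\qquad
  \tfrac\omega2\|\log(a/a')\|^2\le D(a\|a')\le\tfrac12\|\log(a/a')\|^2 .
\end{equation}
The first inequality holds on all of $(0,1]^q$. We have the identity
\[
  D(a\|a'')=D(a\|a')+D(a'\|a'')+(a-a')^T\log(a'/a'').
\]
With Young's inequality and \eqref{eq:D}, it gives, for $\kappa>0$,
\begin{equation}\label{eq:tri}
  D(a\|a'')\le(1+\kappa)D(a\|a')+\tfrac12(1+1/\kappa)\|\log(a'/a'')\|^2 .
\end{equation}
Next,
\begin{equation}\label{eq:logd}
  |\log(z_i/\rho_i)|\le d_i+\sqrt{2d_i}.
\end{equation}
To see this, let $x=\log(z_i/\rho_i)$ and $g=e^x-1-x\le d_i$. If $x\ge0$, then $g\ge x^2/2$. If $x<0$, then $|x|-g=1-e^x\le\sqrt{2g}$, since $g=D(1\|e^x)$.

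Finally, $\partial L_\rho/\partial\log\rho_i=\omega-\beta_1\delta\,l_i(\pi^\circ)$ lies in $[-\delta,\delta]$. Hence
\begin{equation}\label{eq:lip}
  |h_\rho(z)-h_{\rho'}(z)|\le\delta\,\|\log(\rho/\rho')\|_1 .
\end{equation}

\emph{Step 2: the inner loop.}
Fix $\tth$, let $\theta^*$ attain $\Phi(\tth)$, and put $w^*=T(\pi^*)$. For $w\in[\omega,1]^q$, let $(\theta,u,z)=\WPLS(w,\tth)$, $T=T(\pi)$ and $\mathcal E=\|\log(T/w)\|^2$.

For $\pi'=\pi^*$, the left side of \eqref{eq:key} is at least $\Phi(\tth)$ by \eqref{eq:weak}, while $L_\rho(\pi)+C(\theta)\le\Phi(\tth)$. So
\begin{equation}\label{eq:contr}
  D(w^*\|T)\le(1-\delta)D(w^*\|w).
\end{equation}
For general $\pi'$, inequality \eqref{eq:tri} with $\kappa=\delta/(1-\delta)$ bounds the last two terms of \eqref{eq:key} together by $\mathcal E/(2\delta)$. Taking the supremum over $\pi'$ gives
\begin{equation}\label{eq:cert}
  \Psi(u,z;\tth)+h_\rho(z)\le\Phi(\tth)+\mathcal E/(2\delta).
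\end{equation}

Let $w^+$ be the weight vector which the algorithm computes from $\theta$. As $l_i\le1$, truncation at one does not increase a logarithmic error, and neither does adding $\omega$. Thus $|\log(w_i^+/T_i)|\le|\log(\hat v_i/v_i(\pi^\circ))|$. Now \eqref{eq:tri} with $\kappa=\delta/2$, together with \eqref{eq:contr} and \eqref{eq:noise}, gives, conditionally on the past,
\[
  \Ex\,D(w^*\|w^+)\le(1-\delta/2)D(w^*\|w)+\frac{3q\nu^2}{2\delta}.
\]
At the start of a round, $D(w^*\|w)\le q\log(1/\omega)\le q/\delta$. By the triangle inequality, \eqref{eq:D} and \eqref{eq:contr}, we also have $\mathcal E\le8D(w^*\|w)/\omega$. The value $\mathcal E_j$ of $\mathcal E$ at the last inner iterate of round $j$ therefore satisfies
\begin{equation}\label{eq:Ej}
  \Ex\,\mathcal E_j\le\frac{8q}{\tau^2}\Bigl(\frac{e^{-\delta K/2}}{\delta}+\frac{3\nu^2}{\delta^2}\Bigr).
\end{equation}

\emph{Step 3: descent.}
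Let $(u,z)$ be the last inner iterate of round $j$, let $I_j=\{i:d_i>\tau^2\}$, and let $\tth'$ be the updated parameters. For $i\in I_j$, \eqref{eq:logd} gives
\[
  \delta|\log(z_i/\rho_i)|\le\delta(1+\sqrt2/\tau)\,d_i\le d_i/2 .
\]
The update sets these $d_i$ to zero and leaves the others unchanged. Using \eqref{eq:weak2} at $\tth'$, then \eqref{eq:Psi} and \eqref{eq:lip}, and finally \eqref{eq:cert}, we get
\begin{align}
  \Phi(\tth')&\le\Psi(u,z;\tth)+h_\rho(z)-\bigl(\eta^{-1}-\tfrac12\bigr)\sum\nolimits_{i\in I_j}d_i\notag\\
  &\le\Phi(\tth)+\frac{\mathcal E_j}{2\delta}-\frac{\tau^2}{2}|I_j| .\label{eq:desc}
\end{align}

\emph{Step 4: the total decrease.}
For $\rho=z$ we have $L_z(1/z)=\beta_1L(1/z)$. Since $0\le T_i\le1$, also $L_z(\pi)\le L_z(1/z)+\one^T\log^+(\pi z)$. Hence
\begin{equation}\label{eq:hz}
  \beta_1L(1/z)-q\le h_z(z)\le\beta_1L(1/z).
\end{equation}
By \eqref{eq:weak2}, the initial value of $\Phi$ is at most $\Psi(u^0,\rho^0)+\beta_1L(1/\rho^0)$.

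For a lower bound at an arbitrary $\tth$, apply Step~2 with $w=w^*$. Then \eqref{eq:contr} forces $T=w$, so $\mathcal E=0$. For the resulting $(u,z)$, inequalities \eqref{eq:cert}, \eqref{eq:lip} and \eqref{eq:hz} give
\[
  \Phi(\tth)\ge\Psi(u,z)+\beta_1L(1/z)-q+\sum\nolimits_i\bigl(d_i-\delta|\log(z_i/\rho_i)|\bigr).
\]
Each summand is at least $-1$, because $|\log(z_i/\rho_i)|\le2d_i+\frac12$ by \eqref{eq:logd}. Since $\Psi(u,z)\ge0$ and $\beta_1\le1$, it follows that $\Phi(\tth)\ge\beta_1\Lambda-2q$. So $\Phi$ never falls more than $\Delta+2q$ below its initial value. Summing \eqref{eq:desc} yields
\begin{equation}\label{eq:sumI}
  \sum_j|I_j|\le\frac{2(\Delta+2q)}{\tau^2}+\frac1{\tau^2\delta}\sum_j\mathcal E_j .
\end{equation}

\emph{Step 5: consistent sites.}
Consider the last inner iterate of a round. We claim that a site with $d_i\le\tau^2$ and $|\log(T_i/w_i)|\le\tau$ is $\eps$-consistent for the recorded pair.

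The Gaussian with parameters $\theta^\circ=(\pi^\circ,b^\circ)$ has mean $u$. Indeed, passing from $\theta$ to $\theta^\circ$ adds $B^T((\pi^\circ-\pi)m)$ to both sides of $A(\pi)u=\sigma^{-2}X^Ty+B^Tb$.

We now drop the index $i$, and write $x=z/\rho$ and $v=v_i(\pi^\circ)$. By \eqref{eq:logd}, $|\log x|\le1.6\tau$. Thus
\[
  z\pi_-=x-\eta w\ge(1-1.6\tau)-(1-1.9\tau)>0 .
\]
The cavity is proper, so the tilted marginal has mean $m$ and variance $z$ by Lemma~\ref{le:wpls}. From $\pi\rho=w/x$ we get
\[
  |\log(\pi^\circ/\pi)|=\delta|\log(w/x)|\le2\delta\log(1/\omega)=\tau .
\]
The first two residuals in \eqref{eq:cons} are therefore
\begin{align*}
  |z(\pi_-+\eta\pi^\circ)-1|&=|x-1+\eta w(\pi^\circ/\pi-1)|\le4\tau,\\
  \sqrt z\,|b_-+\eta b^\circ-(\pi_-+\eta\pi^\circ)m|&=\sqrt z\,|\mu-m|/\rho\le\sqrt x\,\tau\le2\tau .
\end{align*}
For the third, $T=\beta\pi^\circ v+\omega$ and $w=\pi z$ give
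\[
  \log(v/z)=\log(T/w)+\log(\pi/\pi^\circ)-\log\beta+\log(1-\omega/T).
\]
As $0\le-\log\beta\le3\tau$, this is at most $5\tau$. If $\pi^\circ z>\eps=10\tau$, then $T\ge10\tau e^{-2\tau}\ge8\tau$. In that case $\omega/T\le\tau/8$, and $\log(v/z)\ge-3\tau$. The claim follows.

By the claim, $N_j\le|I_j|+\mathcal E_j/\tau^2$. With \eqref{eq:sumI}, this gives
\[
  \sum_jN_j\le\frac{2(\Delta+2q)}{\tau^2}+\frac2{\tau^2\delta}\sum_j\mathcal E_j .
\]
Take expectations, insert \eqref{eq:Ej} and divide by $qJ$. The stated choices of $J$, $K$ and $\nu$ make each of the three resulting terms at most $\alpha/3$.
\end{proof}

It remains to verify the example of Section~\ref{sec:ex}. By symmetry, all sites share the same $z$, $\mu$ and $\rho$, which we treat as scalars.

\begin{theo}\label{th:ascent}
For every sufficiently large $q$, there are $\sigma^2$ and $y$ such that the model \eqref{eq:example} has an EP fixed point with $Q=N(4,1)$ and the following property. For $z$ near $1$, let $f(z)$ be the local minimum value of $\pdec(z,\cdot)$ near this fixed point. Let $z'$ result from one optimistic step taken at that local minimum. Then the step ends at energy $f(z')$, and for all $z\ne1$ close enough to $1$,
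\[
  f(z')-f(1)>3\,\bigl(f(z)-f(1)\bigr)>0 .
\]
\end{theo}
\begin{proof}
Let $S(\zeta;m,z)$ be the function $S_i$ for the potential $e^{-\zeta\lambda|s|}$, $\zeta\in\R$. The corresponding $\log\hat Z$ is smooth in $(\zeta,\theta_-)$ for $\pi_->0$, with positive definite Hessian in $\theta_-$. By the implicit function theorem, $S$ is smooth near $(0;4,1)$. Moreover, $S(0;m,z)=-H(z)$ and $\partial_\zeta S(0;m,z)=\lambda\Ex_{N(m,z)}|s|$. Therefore
\[
  G_q:=\sum\nolimits_i\Gamma_i=2q\bigl(S(1/q;\cdot)-S(0;\cdot)\bigr)\ \longrightarrow\ G:=2\lambda\Ex_{N(m,z)}|s|
\]
in $C^2$ near $(4,1)$ as $q\to\infty$. We have $\partial_zG=\frac12\partial_m^2G=2\lambda N(0|m,z)$. At $(4,1)$ this gives
\[
  \partial_zG=\tfrac12,\qquad\partial_m^2G=1,\qquad\partial_m\partial_zG=-2,\qquad\partial_z^2G=\tfrac{15}4 .
\]

Set $a=\sigma^{-2}=1-\partial_zG_q(4,1)$, which tends to $1/2$. Choose $y$ so that $\Psi(m,z)=a(y-m)^2+G_q(m,z)$ satisfies $\partial_m\Psi(4,1)=0$. Since $\partial_m^2\Psi(4,1)\to2$, for large $q$ there is a smooth branch $m(z)$ of strict local minimizers of $\Psi(\cdot,z)$ with $m(1)=4$. Put $p(z)=(\partial_z\Psi)(m(z),z)$. Then $p(1)=1-a$, and
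\[
  p'(1)=\Bigl(\partial_z^2\Psi-\frac{(\partial_m\partial_z\Psi)^2}{\partial_m^2\Psi}\Bigr)(4,1)\ \longrightarrow\ \frac{15}4-2=\frac74 .
\]
Fix $q$ so large that, in addition, $0<a<1$ and $p'(1)>\sqrt3$.

For $\rho=z$ and $(m,z)$ near $(4,1)$, the maximizer in \eqref{eq:Psi} has $\pi_i=\partial_z\Psi(m,z)/q>0$. The constraint $\pi\succeq0$ is thus inactive in a neighbourhood of these parameters. So $(\mu,\rho)=(m(z),z)$ is the local minimizer of $\pdec(z,\cdot)$, and it has $\sum_i\pi_i=p(z)$.

The alternation within an optimistic step converges to this point from any nearby $\mu$. Indeed, its convex least squares criterion locally equals $\Psi(m,z)+q(m-\mu)^2/z$. The map from $\mu$ to the minimizer fixes $m(z)$, and has derivative $2q/(2q+z\,\partial_m^2\Psi)\in(0,1)$.

For $z<1/a$ we have $h(z\one)=az-1-\log z$. Hence
\[
  f(z)=\Psi(m(z),z)+az-1-\log z,\qquad z'=\frac1{a+p(z)} .
\]
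At $z=1$ we get $z'=1$ and all moments match, so this is an EP fixed point. Furthermore, $f'(1)=0$, $f''(1)=1+p'(1)>0$, and $dz'/dz=-p'(1)$ at $z=1$. Thus $(f(z')-f(1))/(f(z)-f(1))\to p'(1)^2>3$ as $z\to1$.
\end{proof}

\end{document}
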